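# How Many Principal Components Is a Polynomial Feature Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The blinding procedure of Fraiman, Gimenez and Svarc replaces a random curve by its conditional expectation given a few features, which may be nonlinear. We ask by how much such features can outperform principal components when the curve is Gaussian. One polynomial feature of degree $k$ never explains more variance than the first $Ck^{2/3}$ principal components, where $C$ is an absolute constant, and the exponent $2/3$ is sharp. For Brownian motion, the best such feature has mean squared error of order $k^{-2/3}$, up to a logarithmic factor. Several features of degrees $k_1,\dots,k_d$ are worth at most $C(k_1+\dots+k_d)$ components. No condition is placed on the coefficients of the features or on the reconstruction map.

***Keywords:** Feature Selection, Blinded Process, Principal Components, Gaussian Polynomials.*

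***MSC[2020]** 62H25, 62R10, 60G15*

## 1 Introduction

A functional datum is usually summarized by a few numbers. Fraiman, Gimenez and Svarc [11], building on Fraiman et al [12], judge a summary $\mathbf f=(f_1(X),\dots,f_d(X))$ through the blinded process $Z=E(X\mid\mathbf f)$. Their features include linear ones, such as evaluations and local averages, and nonlinear ones, such as norms, moments and occupation times. All are scored by the same criterion, so it is natural to ask how much nonlinearity can gain.

For a Gaussian process, no $d$ linear features do better than the first $d$ principal components. At the other extreme, one measurable feature can store the whole curve in its digits. Polynomial features lie between these cases. A polynomial can imitate digit storage to some extent, and it may involve infinitely many variables and arbitrarily small coefficients. It is therefore not evident that its degree limits what it reveals.

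Several authors have studied nonlinear alternatives to principal components. Duchamp and Stuetzle [9] show that planar principal curves are saddle points of the mean squared distance. Gerber and Whitaker [14] describe a curve as the conditional expectation given a scalar map, which is the blinded process for $d=1$. Laparra et al [19] use polynomials in the reconstruction step. Gao et al [13] consider keeping the largest coordinates in a fixed basis. None of these works bounds the performance of polynomial features under arbitrary reconstruction.

The closest bounds come from information theory. The quantity we study is the trace of the Fisher information that $\mathbf f$ carries about a shift of the standardized data. Barnes et al [1] bound this trace by a multiple of the number of bits in $\mathbf f$. Barnes and Özgür [2] bound it by twice the mutual information between $\mathbf f$ and the data. Both bounds are infinite for a nonconstant polynomial, even a linear one. There is also a large literature on the laws of Gaussian polynomials; see Carbery and Wright [7], Nourdin et al [22], Bogachev et al [3] and Kosov and Zhukova [18]. It concerns the regularity of the law of $\mathbf f$, whereas we need to control the conditional mean of all coordinates at once.

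We show that the degree does limit the information, and we find the exact order for one feature. To store $m$ principal components in one number, a degree of order $m^{3/2}$ is necessary and sufficient. Informally, such a feature must be constant to within $e^{-cm}$ on each of $e^{cm}$ cells. A random great circle meets about $\sqrt m$ of these cells, and each plateau uses up about $m$ zeros of the derivative. To our knowledge, no bound depending only on the degrees has been stated before.

Some of the tools are borrowed. Restriction to a Gaussian great circle is the method of Kane [16]. The fact that complex varieties are large in Gaussian space appears, in another form, in Klartag [17]. The constructions use Shannon's random coding, a block allocation in the spirit of functional quantization [20], and fast decreasing polynomials in the sense of Ivanov and Totik [15].

Section 2 fixes the notation. Section 3 contains the main results, and Section 4 applies them to functional regression. Section 5 gives examples and Section 6 lists what remains open. The proofs are collected in Section 7.

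## 2 Main Definitions and notation

Let $X$ be a centered Gaussian element of $L^2[a,b]$, with Karhunen–Loève expansion
$$X=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0 .$$
The $\xi_j$ are independent standard normal variables, and the sum may be finite. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Definition 1.** A feature $f(X)$ is *polynomial of degree at most $k$* if it is a limit in probability of polynomials of degree at most $k$ in finitely many of the $\xi_j$.

For a process with continuous paths, this covers the following features.

1. Pointwise evaluations and local averages, with $k=1$.
2. The squared norm $\|X\|^2$, with $k=2$. Any positive power of the norm gives the same blinded process.
3. The pathwise moment $\int_a^bX(t)^k\,dt$, and every Volterra functional of order $k$ with bounded kernels.

**Definition 2.** For $\mathbf f=(f_1,\dots,f_d)$, put $w_j=E\big[E(\xi_j\mid\mathbf f)^2\big]\in[0,1]$. The **worth** of $\mathbf f$ is
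$$W(\mathbf f)=\sum_jw_j .$$

Any $m$ principal components have worth $m$. With $Z=E(X\mid\mathbf f)$, the principal components objective of [11] is
$$h_l(\mathbf f)=\sum_{j\le l}E\langle X-Z,\phi_j\rangle^2=\sum_{j\le l}\lambda_j(1-w_j).$$
We allow $l=\infty$, in which case $h_\infty(\mathbf f)=E\|X-Z\|^2$. Since $\lambda_j$ is nonincreasing and $0\le w_j\le1$, for every integer $m$,
$$W(\mathbf f)\le m\quad\Longrightarrow\quad h_l(\mathbf f)\ge\sum_{m<j\le l}\lambda_j .\tag{1}$$
The right side is the error left by the first $m$ principal components.

## 3 Principal Components

### 3.1 A Single Feature

**Theorem 1.** *If $f$ is polynomial of degree at most $k$, with $k\ge1$, then $W(f)\le Ck^{2/3}$. Hence $f$ does no better than the first $\lceil Ck^{2/3}\rceil$ principal components, for every $l$.*

The exponent cannot be improved.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every $m$ and every Gaussian process with at least $m$ components, there is a polynomial $f$ in $\xi_1,\dots,\xi_m$, of degree at most $C_\varepsilon m^{3/2}$, such that*
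$$W(f)\ge(1-\varepsilon)m\qquad\text{and}\qquad h_m(f)\le\varepsilon\sum_{j\le m}\lambda_j .$$

The same exponent governs the error for a fixed process as the degree grows. For this we use the following hypothesis.

**HP1.** For some $1<\alpha\le2$, the sequence $j^\alpha\lambda_j$, $j\geq1$, is bounded above and bounded away from zero.

**Theorem 3.** *Under **HP1** there are constants $c,C$, depending on the process, such that for all $k\ge2$,*
$$c\,k^{-2(\alpha-1)/3}\ \le\ \inf_{\deg f\le k}E\|X-E(X\mid f)\|^2\ \le\ C\,k^{-2(\alpha-1)/3}(\log k)^{11}.$$

The proofs are in Sections 7.2 and 7.3.

### 3.2 Several Features

Worth is not subadditive. For example, $\xi_1^2$ and $\xi_1^2+2\xi_1+1$ together determine $\xi_1$, although the first has worth zero and the second has worth less than one. Features may also be almost algebraically dependent, with information hidden in the discrepancy. So Theorem 1 does not by itself bound the worth of two features.

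**Theorem 4.** *If $f_i$ is polynomial of degree at most $k_i$, with $k_i\ge1$ for $i=1,\dots,d$, then*
$$W(f_1,\dots,f_d)\le C\,(k_1+\dots+k_d).$$

The proof is in Section 7.4.

**Remark 1.** Apply Theorem 2 to disjoint blocks of components, using a linear feature whenever $k_i$ is too small. This gives features with $W\ge c\sum_ik_i^{2/3}$, provided the process has enough components. For bounded degrees, the largest possible worth is therefore of exact order $d$.

## 4 The functional linear model

Consider the model with functional response. Let $\mathcal Bx=\int_a^b\beta_0(t,\cdot)x(t)\,dt$, with $\beta_0$ square integrable. The objective of [11] is $h(\mathbf f)=E\|\mathcal BX-\mathcal BZ\|^2$. Let $s_1\ge s_2\ge\dots$ be the eigenvalues of the covariance operator of $\mathcal BX$.

**Corollary 1.** *For the features of Theorem 4, $h(\mathbf f)\ge\sum_{j>m}s_j$ with $m=\lceil C\sum_ik_i\rceil$. If $d=1$, this holds with $m=\lceil Ck_1^{2/3}\rceil$.*

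Indeed, $W(\mathbf f)$ is the squared Hilbert–Schmidt norm of $E(\cdot\mid\mathbf f)$ on the closed linear span of the $\xi_j$. The standardized principal components of $\mathcal BX$ form an orthonormal system in that span, so the argument for (1) applies to them.

## 5 Examples

**Brownian motion.** On $[0,1]$ we have $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, so **HP1** holds with $\alpha=2$. The best single feature of degree $k$ has error $k^{-2/3+o(1)}$.

The evaluations at $1/d,2/d,\dots,1$ have error $1/(6d)$. By Theorem 4, any $d$ features of degree at most $k$ have error at least $c/(dk)$. Equally spaced evaluations are thus within a constant factor of the best choice of $d$ features of bounded degree.

**Occupation times.** No bound of this kind holds for the occupation features of [11]. Let $X=\sum_{j\le m}\xi_j\phi_j$, where the $\phi_j$ are continuous, positive on disjoint open intervals of lengths $2^{-j}$, and zero elsewhere. The time spent in $(0,\infty)$ is $\sum_j2^{-j}1_{\{\xi_j>0\}}$. It determines all the signs, so this single feature has worth $2m/\pi$.

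## 6 Concluding Remark

We have not determined the dependence on the degree when $d\ge2$. The largest worth of $d$ features of degree $k$ lies between $cdk^{2/3}$ and $Cdk$, and we do not know which end is correct. The upper bound of Theorem 3 is not proved for $\alpha>2$.

All our results concern the population objective. The polynomials in Theorems 2 and 3 store information at exponentially fine scales, so they show that the bounds are sharp but are not proposed for data analysis.

## 7 Proofs

Throughout, $N,N'$ are independent standard Gaussian vectors, $\gamma$ is their law, and $\mathcal H^r$ is Hausdorff measure.

### 7.1 Preliminaries

The worth is the supremum of
$$E\Big[2\sum_{j\le l}\xi_j\varphi_j(\mathbf f)-|\varphi(\mathbf f)|^2\Big]$$
over finite $l$ and bounded continuous $\varphi:\mathbb R^d\to\mathbb R^l$. It is therefore lower semicontinuous under convergence in probability.

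For Theorems 1 and 4 we may thus assume that $\mathbf f=F(\xi)$, with $\xi$ standard in $\mathbb R^n$ and $F$ a polynomial map. For the same reason, we may add $\epsilon\zeta_i$ to $f_i$, where the $\zeta_i$ are $d$ new standard normal coordinates. Then $n>d$, each $f_i(\xi)$ has a density, and
$$J(z):=\det\big(F'(z)F'(z)^*\big)^{1/2}\ge\epsilon^d\qquad\text{for all }z\in\mathbb C^n .$$
Put $K=\sum k_i$ and $D=\prod k_i$. Note that $d\le K$ and $D\le e^K$.

The first lemma is a Gaussian form of Crofton's inequality.

**Lemma 1.** *Let $P:\mathbb R^\nu\to\mathbb R^r$ be a polynomial map whose component degrees have product at most $D_P$. Suppose that $J_P=\det(P'P'^T)^{1/2}$ is everywhere positive. Let $\zeta$ be Gaussian, with any mean, covariance $\Sigma\ge I$ and density $p_\zeta$. Then, for all measurable $\chi\ge0$ and all $y\in\mathbb R^r$,*
$$E\big[\chi(P(\zeta))J_P(\zeta)\big]\le D_P\int\chi,\qquad \int_{\{P=y\}}p_\zeta\,d\mathcal H^{\nu-r}\le D_P .$$

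*Proof.* Composing $P$ with $x\mapsto E\zeta+\Sigma^{1/2}x$ can only increase the Jacobian. So for the first inequality we may take $\zeta$ standard.

Let $G$ be a standard Gaussian $\nu\times(r+1)$ matrix, and put $P_G(v)=P(Gv)$ on the sphere $S^r$. By Bézout's theorem, $P_G=y$ has at most $2D_P$ nondegenerate solutions. The area formula gives
$$\int_{S^r}\chi(P_G)\,|\det dP_G|\le2D_P\int\chi .$$
For fixed $v$, the vector $Gv$ is standard and independent of $G|_{v^\perp}$. The left side therefore has expectation $|S^r|\,E|\det G_r|\,E[\chi(P(\zeta))J_P(\zeta)]$, where $G_r$ is a standard Gaussian $r\times r$ matrix. Since $|S^r|E|\det G_r|=2(2\pi)^{r/2}\ge2$, the first inequality follows.

The coarea formula then gives the second inequality for almost every $y$. The surface integral is lower semicontinuous in $y$, by the implicit function theorem, so it holds for every $y$. ∎

The next lemma bounds the worth by the difficulty of guessing $F(\xi)$ from a noisy copy of $\xi$.

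**Lemma 2.** *Let $A=\xi+\sqrt2N$, with $N$ independent of $\xi$. Let $q(a,y)\ge0$ be measurable, with $\int q(a,y)\,dy\le1$ for all $a$. Then*
$$W(F)\le6\log\big(3^{d/2}D\big)-6\,E\log\big[q(A,F(\xi))\,J(\xi)\big].$$

*Proof.* Realize the pair as $\xi=(G_1+G_2+G_3)/\sqrt3$ and $A=\sqrt3G_1$, with independent standard $G_i$. For a bounded measurable $\varphi:\mathbb R^d\to\mathbb R^n$, put
$$\chi(y)=q(A,y)\exp\big(\langle G_2,\varphi(y)\rangle-\tfrac12|\varphi(y)|^2\big).$$
Then $E\int\chi\le1$. Given $G_1,G_2$, the map $G_3\mapsto F(\xi)$ is polynomial, with Jacobian $3^{-d/2}J(\xi)$. Lemma 1 yields $E[\chi(F(\xi))J(\xi)]\le3^{d/2}D$.

Apply Jensen's inequality and use $E(G_2\mid\xi)=\xi/\sqrt3$. This gives
$$E\log[q(A,F(\xi))J(\xi)]+\tfrac1{\sqrt3}E\langle\xi,\varphi(F(\xi))\rangle-\tfrac12E|\varphi(F(\xi))|^2\le\log(3^{d/2}D).$$
The supremum over $\varphi$ of the last two terms on the left is $W(F)/6$. ∎

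### 7.2 Proof of Theorem 1

We begin with a variant of the classical weak type bound for logarithmic derivatives.

**Lemma 3.** *Let $\tau\not\equiv0$ be a trigonometric polynomial of degree at most $k$, and let $S$ be uniform on $[0,2\pi]$. For $\theta,t>0$,*
$$P\Big(\max_{|s-S|\le\theta}|\tau(s)|>e^t|\tau(S)|\Big)\le26k\theta/t .$$

*Proof.* Write $|\tau(s)|=|Q(e^{is})|$, where $Q$ is a polynomial of degree $\nu\le2k$. Replacing a factor $z-\zeta$ by $1-\bar\zeta z$ does not change the modulus on the circle. We may therefore assume that all zeros $\zeta_j$ lie in the closed unit disc, and that $\nu\ge1$.

On $\operatorname{Re}z>0$, the function $v(z)=\log|Q(e^z)|$ is the real part of a primitive of
$$G(z)=\sum_j(1-\zeta_je^{-z})^{-1}.$$
Since $\operatorname{Re}G>0$, the function $v$ increases with $\operatorname{Re}z$. The Schwarz–Pick lemma gives $|G'(z)|\le|G(z)|/\operatorname{Re}z$. Hence $|G(\theta+is)|\le e|G(\theta+iS)|$ for $|s-S|\le\theta$. For such $s$,
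$$v(is)-v(iS)\le\big[v(\theta+iS)-v(iS)\big]+e\theta\,|G(\theta+iS)| .$$

The bracket is nonnegative and has mean $\nu\theta$, by Jensen's formula. It exceeds $t/2$ with probability at most $2\nu\theta/t$.

For $y>0$, the function $\operatorname{Re}\frac G{G+y}$ is nonnegative, and it is at least $1/2$ where $|G|\ge y$. Its mean at $\theta+iS$ is $\nu/(\nu+y)$, by the mean value property in the variable $e^{-z}$. So $P(|G(\theta+iS)|\ge y)\le2\nu/y$. Take $y=t/(2e\theta)$ and add the two bounds. ∎

**Lemma 4.** *Let $d=1$, let $p$ be the density of $f(\xi)$, and put $\mathcal D=-\log\big(p(f(\xi))\,|\nabla f(\xi)|\big)$. For $u\ge1$,*
$$P(\mathcal D>6k^{2/3}u)\le Cu^{-9/8}.$$

*Proof.* Put $m=k^{2/3}u$ and $\theta=k^{-1/3}u^{-1/4}\le1$, so that
$$k\theta/m=u^{-5/4},\qquad m\theta^2=\sqrt u .$$
Let $\xi_s=\xi\cos s+\xi'\sin s$, with $\xi'$ an independent copy of $\xi$. This process is stationary in $s$. So Lemma 3 applies, with $S$ replaced by $0$, to random trigonometric polynomials of the form $\tau(s)=Q(\xi_s,\dot\xi_s)$ that are almost surely nonzero.

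Put $L(x)=\log|\nabla f(x)|$ and take $\tau(s)=|\nabla f(\xi_s)|^2$. Since $(\xi,\xi_\theta)$ is exchangeable, we get $P(|L(\xi_\theta)-L(\xi)|>t)\le52k\theta/t$. Using $\min(1,y)\le y^{9/10}$,
$$E\min\Big(1,\frac{|L(\xi_\theta)-L(\xi)|}m\Big)\le\frac1m\int_0^m\Big(\frac{52k\theta}t\Big)^{9/10}dt\le Cu^{-9/8}.\tag{2}$$

Next take $\tau(s)=\frac d{ds}f(\xi_s)$. Given $\xi$, the value $\tau(0)$ is centered normal with standard deviation $e^{L(\xi)}$. It exceeds $e^{m+L(\xi)}$ in absolute value with probability at most $e^{-m}$. Therefore
$$P\big(|f(\xi_\theta)-f(\xi)|>e^{2m+L(\xi)}\big)\le26u^{-5/4}+e^{-m}.\tag{3}$$

Let $V_1,V_2$ be independent and uniform on $[0,1)$. Define
$$\ell(x)=m\big(\lceil L(x)/m-V_1\rceil+V_1\big),$$
so that $L\le\ell<L+m$. Partition $\mathbb R^n$ into countably many cells according to the label
$$\Big(\ell(x),\ \big\lfloor e^{-\ell(x)-3m}f(x)+V_2\big\rfloor\Big).$$
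The first labels of $\xi$ and $\xi_\theta$ differ with the probability on the left of (2). If they agree and the event in (3) fails, the second labels differ with conditional probability at most $e^{-m}$. Since $m\ge u$, we can fix $V_1,V_2$ so that $\xi$ and $\xi_\theta$ lie in different cells with probability at most $Cu^{-9/8}$.

Nelson's hypercontractive inequality [21] gives, for every measurable set $B$,
$$P(\xi\in B,\ \xi_\theta\in B)\le\gamma(B)^{2/(1+\cos\theta)}\le\gamma(B)^{1+\theta^2/4}.$$
Sum this over the cells of measure less than $e^{-m}$. It follows that $\xi$ lies in such a cell with probability at most $Cu^{-9/8}+e^{-\sqrt u/4}$.

At most $e^m$ cells remain. On one with first label $\ell$, the values of $f$ lie in an interval of length $e^{\ell+3m}$, and $|\nabla f|>e^{\ell-m}$. There the event $\mathcal D>6m$ forces $p(f(\xi))<e^{-\ell-5m}$, so it contributes probability at most $e^{-2m}$. These cells contribute at most $e^{-m}$ in total. ∎

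Integrating in $u$ gives $E\mathcal D^+\le Ck^{2/3}$. Lemma 2 with $q(a,y)=p(y)$ now yields
$$W(f)\le6\log(\sqrt3\,k)+Ck^{2/3}.$$
Together with (1), this proves Theorem 1. ∎

### 7.3 Proofs of Theorems 2 and 3

A *kernel* is an even nonnegative trigonometric polynomial $\mathcal K$ with $\int_{-\pi}^\pi\mathcal K=1$. We write $\kappa(u)=\int_{u\le|v|\le\pi}\mathcal K(v)\,dv$ for its tail.

The next lemma builds a polynomial $g$ that is close to a discrete code $\bar g$, except near the boundaries of the cells of the code.

**Lemma 5.** *Let $m\ge1$, $0<r\le R$ and $T\ge2$, and put $b=20T\big(T+m\log(2R/r)\big)$. Let $\mathcal K$ be a kernel of degree at most $k/2$. There are a random polynomial $g$ on $\mathbb R^m$ of degree at most $k$, a random set $\mathcal G$, and random functions $\bar g$ and $\mu\ge0$ on $\mathcal G$, with the following properties.*

*(a) On $\mathcal G$, we have $0\le g\le e^b$ and $|g-\bar g|\le e^b\kappa(\mu)$.*

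*(b) For $x,x'\in\mathcal G$, either $|\bar g(x)-\bar g(x')|\ge e^{-b}$, or else $\bar g(x)=\bar g(x')$ and $|x-x'|\le2r$.*

*(c) For $|x|\le R$ and $u>0$,*
$$P(x\notin\mathcal G)\le4e^{-T},\qquad P(x\in\mathcal G,\ \mu(x)<u)\le Cu\,T^{3/2}\sqrt m\,R/r .$$

*Proof.* Let $c_1,c_2,\dots$ be the points of a homogeneous Poisson process in $B(0,2R)$, with $T$ expected points in a ball of radius $r$. Put
$$M=e^{2T}(2R/r)^m,\qquad s_0=r^2e^{-4T/m},\qquad I(x)=\{i:|x-c_i|\le r\}.$$
If there are more than $M$ points, set $g=0$ and $\mathcal G=\emptyset$. Otherwise, let $\mathcal G$ consist of the $x\in B(0,R)$ such that $1\le|I(x)|\le3T$ and $|x-c_i|^2\ge s_0$ for all $i$.

For fixed $x\in B(0,R)$ there are four ways to fail:

- there are more than $M$ points;
- $I(x)$ is empty;
- $|I(x)|>3T$;
- some $|x-c_i|^2$ is less than $s_0$.

The first and last have probability at most $Te^{-2T}$, by Markov's inequality. The other two have probability at most $e^{-T}$, since $|I(x)|$ is Poisson with mean $T$. This proves the first part of (c).

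Choose numbers $a_i\in[0,1]$, $i\le M$, whose sums over distinct index sets of size at most $3T$ differ by at least $\frac14(M+1)^{-6T}\ge e^{-b}$. Independent uniform numbers have this property with positive probability, by a union bound over pairs of sets. Put $\bar g(x)=\sum_{i\in I(x)}a_i$. Then (b) holds, because $I(x)=I(x')\neq\emptyset$ implies $|x-x'|\le2r$.

Parametrize $s\in[s_0,s_0+9R^2]$ by
$$s=s_0+9R^2\sin^2(\omega/2),\qquad\omega\in[0,\pi],$$
and let $\omega_0$ correspond to $s=r^2$. The periodic convolution $1_{[-\omega_0,\omega_0]}*\mathcal K$ is a polynomial in $\cos\omega$. It is thus a polynomial $\pi_0(s)$ of degree at most $k/2$. On the stated range,
$$0\le\pi_0\le1,\qquad|\pi_0(s)-1_{\{s\le r^2\}}|\le\kappa(|\omega-\omega_0|).$$
Put $g(x)=\sum_ia_i\pi_0(|x-c_i|^2)$. Let $\mu(x)$ be the least value of $|\omega-\omega_0|$ over the numbers $s=|x-c_i|^2$. Since $M\le e^b$, (a) holds.

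For the last estimate write $u=\delta r/(R\sqrt{mT})$. We may assume $\delta\le1$, as the bound is otherwise trivial. The function $\sqrt{s-s_0}$ is $\frac32R$-Lipschitz in $\omega$, and its value at $\omega_0$ is at most $2r\sqrt{T/m}$. So $|\omega-\omega_0|<u$ implies $|s-r^2|\le8\delta r^2/m$. The corresponding shell around $x$ has at most $C\delta$ times the volume of a ball of radius $r$. It contains a Poisson point with probability at most $CT\delta$. ∎

Our kernels are normalized products of the functions
$$\mathcal F_n(v)=\Big(\frac{\sin(nv/2)}{n\sin(v/2)}\Big)^2 .$$
This function has degree $n-1$, takes values in $[0,1]$, equals $1$ at $0$, and is at most $1/4$ for $2\pi/n\le|v|\le\pi$. By Bernstein's inequality, a product of total degree $\nu\geq1$ has integral at least $1/\nu$.

To evaluate a feature $f$, let $\xi,\xi'$ be conditionally independent copies given $f$. Then $f(\xi)=f(\xi')$ almost surely, and $E(\xi_j-\xi_j')^2=2(1-w_j)$. On any block of $m$ coordinates, $E|\xi-\xi'|^4\le48m^2$.

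**Proof of Theorem 2.** Fix a large $T$, and let $C_T$ denote constants depending only on $T$. In Lemma 5 take
$$R=\sqrt{Tm},\qquad r=\sqrt{m/T},\qquad u=T^{-7/2}m^{-1/2}.$$
Then $b\le C_Tm$. Let $\mathcal K$ be proportional to $\mathcal F_n^p$, with $n=\lceil2\pi/u\rceil$, so that $\kappa(u)\le2\pi np\,4^{-p}$. Some integer $p\le C_Tm$ makes this at most $e^{-2b}/3$. The degree of $g$ is then at most $2np\le C_Tm^{3/2}$.

By (c) and Markov's inequality for $|\xi|^2$, there is a realization for which the set $\{x\in\mathcal G:\mu(x)\ge u\}$ has Gaussian measure at least $1-C/T$. By (a) and (b), two points of this set with the same value of $g$ are within distance $2r$. The Cauchy–Schwarz inequality gives
$$2\sum_{j\le m}(1-w_j)=E|\xi-\xi'|^2\le4m/T+Cm/\sqrt T .$$
This is at most $2\varepsilon m$ for large $T$.

Permuting the variables of $g$ permutes the $w_j$. The average of $h_m$ over all permutations is at most $\varepsilon\sum_{j\le m}\lambda_j$, so some permutation gives both conclusions. ∎

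**Proof of Theorem 3.** The lower bound follows from Theorem 1 and (1). For the upper bound we may take $k$ large, and constants may depend on the process. We superpose codes of increasing precision, so that failure of a fine code does not damage the coarser ones.

*The kernel.* Put $T=\log k$, and let $I$ be the largest integer with $I2^I\le k/2$. The product $\prod_{i=1}^I\mathcal F_{2^i}^{\,2^{I-i}}$ has degree at most $k/2$. For $2\pi2^{-i}\le|v|<4\pi2^{-i}$, its $i$th factor is at most $4^{-2^{I-i}}$. The product is therefore at most $2\cdot4^{-2^I|v|/(4\pi)}$ on $[-\pi,\pi]$. The normalized kernel satisfies
$$\kappa(u)\le Ck\,e^{-cku/T}.\tag{4}$$

*The feature.* Define $j_*$ by $2^{j_*}\le k^{2/3}<2^{j_*+1}$. Let $\xi^{(i)}$ be the block of coordinates with indices in $[2^i,2^{i+1})$. For each pair $0\le i\le j\le j_*$, apply Lemma 5 to this block with
$$m=2^i,\qquad R_i=T2^{i/2},\qquad r_{ij}=2^{i/2}\,2^{-(j-i)(\alpha-1)/2}.$$
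Call $j$ the *level* of this code. Since $\alpha\le2$,
$$\sqrt m\,R_i/r_{ij}\le T2^{j/2},\qquad b\le CT^22^j .$$
Number the codes $\nu=1,2,\dots$ in order of nondecreasing level. There are at most $CT^2$ of them. Put
$$f=\sum_\nu\epsilon_\nu g_\nu,\qquad\epsilon_1=1,\qquad\epsilon_{\nu+1}=\tfrac1{10}\,\epsilon_\nu\,e^{-b_\nu-b_{\nu+1}} .$$
If $\nu$ has level at most $j$, then $b_1+\dots+b_\nu$ and $\log(1/\epsilon_\nu)$ are at most $CT^32^j$. By (4), we can choose $u_j=CT^42^j/k$ so that, for all such $\nu$,
$$\kappa(u_j)\sum_{\nu'\le\nu}\epsilon_{\nu'}e^{b_{\nu'}}\le\tfrac19\epsilon_\nu e^{-b_\nu}.\tag{5}$$
The definition of the weights also gives, for every $\nu$,
$$\sum_{\nu'>\nu}\epsilon_{\nu'}e^{b_{\nu'}}\le\tfrac19\epsilon_\nu e^{-b_\nu}.\tag{6}$$

*Decoding.* Call $x$ *$j$-good* if two conditions hold: for every code, the relevant block of $x$ lies in $\mathcal G_\nu$; and $\mu_\nu\ge u_j$ at that block for every code of level at most $j$. Let $P_j$ be the Gaussian measure of the points that are not $j$-good.

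Gaussian concentration gives $P(|\xi^{(i)}|>R_i)\le k^{-2}$. Averaging over the Poisson processes and using (c), we obtain
$$EP_j\le CT^9\,2^{3j/2}/k .\tag{7}$$

Suppose that $x,x'$ are $j$-good and $f(x)=f(x')$. If some code of level at most $j$ had $\bar g_\nu(x)\ne\bar g_\nu(x')$, take the first such $\nu$. Then (a), (b), (5) and (6) would give
$$|f(x)-f(x')|\ge\big(1-\tfrac29-\tfrac19\big)\epsilon_\nu e^{-b_\nu}>0,$$
a contradiction. So all these codes agree. By (b), the variable $\Delta_i=|\xi^{(i)}-\xi'^{(i)}|$ satisfies $P(\Delta_i>2r_{ij})\le2P_j$ for $i\le j\le j_*$.

*The error.* Split the range of $\Delta_i$ at the points $2r_{ij}$ and $2R_i$, and use Cauchy–Schwarz above $2R_i$. This gives
$$E\Delta_i^2\le4r_{ij_*}^2+8\sum_{i<j\le j_*}r_{i,j-1}^2P_j+8R_i^2P_i+C2^i/k .$$
The eigenvalues in block $i$ are at most $C2^{-i\alpha}$, and $2^{-i\alpha}r_{ij}^2=2^{-j(\alpha-1)}$. The components beyond the last block contribute at most $C2^{-j_*(\alpha-1)}$. Hence
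$$h_\infty(f)\le CT\,2^{-j_*(\alpha-1)}+CT^2\sum_{j\le j_*}2^{-j(\alpha-1)}P_j+C/k .$$
By (7) and $2^{3j_*/2}\le k$, the right side has mean at most $CT^{11}k^{-2(\alpha-1)/3}$. Some realization of $f$ does at least this well. ∎

### 7.4 Proof of Theorem 4

We construct a density $q$ for Lemma 2 from the complex fibers
$$\mathcal V_y=\{z\in\mathbb C^n:F(z)=y\},\qquad y\in\mathbb R^d .$$
Since $J>0$, these are closed complex submanifolds. Identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\sigma=\mathcal H^{2n-2d}$. For $s\in\{1,2,4\}$, let $p_s$ be the density of $\sqrt sN+2iN'$. For $a\in\mathbb R^n$, put
$$q_0(a,y)=\int_{\mathcal V_y}\frac{p_2(z-a)}{J(z)}\,d\sigma(z).$$

*Step 1: $\int q_0(a,y)\,dy\le D$.* The fibers over real $y$ fill the manifold $\mathcal R=\{\operatorname{Im}F=0\}$, of real codimension $d$. At a point of $\mathcal R$, put $H=(F'F'^*)^{-1}$. The least-norm solution of $F'v=y$ has squared length $y^T(\operatorname{Re}H)y$ for real $y$. So the Jacobian of $F:\mathcal R\to\mathbb R^d$ is $\det(\operatorname{Re}H)^{-1/2}$.

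Concavity of $\log\det$ gives $\det\operatorname{Re}H=\det\frac{H+\bar H}2\ge\det H$. This Jacobian is therefore at most $J$. By the coarea formula and Lemma 1 for $P=\operatorname{Im}F$,
$$\int q_0(a,y)\,dy\le\int_{\mathcal R}p_2(z-a)\,d\mathcal H^{2n-d}\le D .$$

*Step 2: a large part of each fiber has controlled Jacobian.* By the Cauchy–Binet formula, $J^2$ is a sum of squared moduli of polynomials of degree at most $K$. Thus $\Psi=J^{1/K}$ and $\log\Psi$ are plurisubharmonic, and $\Psi$ grows at most linearly.

Fix $x\in\mathbb R^n$ and put $\beta(x)=E\Psi(x+2N+2iN')$. Let $Y$ be Brownian motion on $\mathcal V=\mathcal V_{F(x)}$, started at $x$. Complex submanifolds are minimal, so $Y$ solves the Itô equation $dY=\Pi(Y)\,dB$. Here $\Pi$ is the orthogonal projection on the tangent space and $B$ is standard Brownian motion in $\mathbb R^{2n}$. The coefficients are bounded and $\mathcal V$ is closed, so $Y$ does not explode.

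The function $\Phi(t,z)=E\Psi(z+B_{4-t})$ is plurisubharmonic in $z$ and solves the backward heat equation. By Itô's formula, the drift of $\Phi(t,Y_t)$ is $-\frac12$ times the trace of the Hessian of $\Phi$ over the normal space. That space is complex, so the drift is nonpositive. Thus $\Phi(t,Y_t)$ is a nonnegative supermartingale, and $E\Psi(Y_4)\le\beta(x)$. By Markov's inequality, $Y_4$ lies with probability at least $1/2$ in
$$\mathcal V'=\{z\in\mathcal V:\Psi(z)\le2\beta(x)\}.$$

Cheng, Li and Yau [8] prove that, on a $\nu$-dimensional minimal submanifold of Euclidean space, the transition density of Brownian motion is at most $(2\pi t)^{-\nu/2}e^{-|z-x|^2/(2t)}$. Their comparison is stated for compact domains and extends by exhaustion. For $\nu=2n-2d$ and $t=4$, this bound equals $(8\pi)^dp_4(z-x)$. Therefore
$$\int_{\mathcal V'}p_4(z-x)\,d\sigma(z)\ge\tfrac12(8\pi)^{-d}.\tag{8}$$

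*Step 3: a lower bound for $q_0$.* For $v\in\mathbb R^n$, put
$$g(v)=\int_{\mathcal V'}p_1(z-x-\sqrt3v)\,d\sigma(z).$$
Lemma 1 for $P=(\operatorname{Re}F,\operatorname{Im}F)$ gives $g\le D^2$, and (8) gives $Eg(N)\ge\frac12(8\pi)^{-d}$. Since $J\le(2\beta(x))^K$ on $\mathcal V'$,
$$q_0\big(x+\sqrt2N,F(x)\big)\ge(2\beta(x))^{-K}\,E\big[g\big(\sqrt{2/3}\,N+\sqrt{1/3}\,N'\big)\bigm|N\big].$$
Borell's reverse hypercontractive inequality [4] states that, for $g\ge0$ and $0<\rho<1$,
$$E\log E\big[g(\rho N+\sqrt{1-\rho^2}N')\bigm|N\big]\ge\frac1{1-\rho^2}\log E\big[g(N)^{1-\rho^2}\big].$$
For $\rho^2=2/3$, the right side is at least $3\log Eg(N)-2\log\sup g\ge-CK$. Hence
$$E\big[\log q_0(A,F(\xi))\bigm|\xi=x\big]\ge-K\log\beta(x)-CK .\tag{9}$$

*Step 4: averaging over $x$.* We have $E\beta(\xi)=E\Psi(\sqrt5N+2iN')$. For fixed $N,N'$, the function
$$s\mapsto\log\Psi(N\cos s+N'\sin s)-\operatorname{Im}s$$
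is subharmonic and bounded above in the upper half-plane. At $s_1=i\log(2+\sqrt5)$ we have $\cos s_1=\sqrt5$ and $\sin s_1=2i$. Let $\omega$ be the harmonic measure on $\mathbb R$ seen from $s_1$. The Poisson and Jensen inequalities give
$$\Psi(\sqrt5N+2iN')\le(2+\sqrt5)\int\Psi(N\cos s+N'\sin s)\,d\omega(s).$$
For real $s$, the argument on the right is standard Gaussian. So $E\beta(\xi)\le(2+\sqrt5)E\Psi(\xi)$.

The Carbery–Wright inequality [7] states that a nonzero polynomial $Q$ of degree at most $\nu$ satisfies
$$P\big(|Q(\xi)|^{1/\nu}\le t\,E|Q(\xi)|^{1/\nu}\big)\le Ct\qquad(t>0).$$
Apply it to $Q=J^2$ on $\mathbb R^n$, with $\nu=2K$, and integrate. This gives $\log E\Psi(\xi)\le E\log\Psi(\xi)+C$. Consequently
$$K\,E\log\beta(\xi)\le K\log E\beta(\xi)\le E\log J(\xi)+CK .$$

Together with (9), this yields $E\log[q_0(A,F(\xi))J(\xi)]\ge-CK$. By Step 1, Lemma 2 applies to $q=q_0/D$, and it gives $W(F)\le CK$. ∎

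## References

Background on the area and coarea formulas, Bézout's theorem and Gaussian measures can be found in [10], [5] and [6].

[1] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21(236) (2020), 1–30.

[2] L. P. Barnes, A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802.

[3] V. I. Bogachev, E. D. Kosov, G. I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.* 370 (2018), 4401–4432.

[4] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180 (1982), 225–234.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[6] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.

[7] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001), 233–248.

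[8] S.-Y. Cheng, P. Li, S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.* 106 (1984), 1033–1065.

[9] T. Duchamp, W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.* 24 (1996), 1511–1520.

[10] H. Federer. *Geometric Measure Theory.* Springer, 1969.

[11] R. Fraiman, Y. Gimenez, M. Svarc. Feature selection for functional data. *J. Multivariate Anal.* 146 (2016), 191–208. arXiv:1502.02123.

[12] R. Fraiman, A. Justel, M. Svarc. Selection of variables for cluster analysis and classification rules. *J. Amer. Statist. Assoc.* 103 (2008), 1294–1303.

[13] M. Gao, Z. Ji, C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035.

[14] S. Gerber, R. Whitaker. Regularization-free principal curve estimation. *J. Mach. Learn. Res.* 14 (2013), 1285–1302.

[15] K. G. Ivanov, V. Totik. Fast decreasing polynomials. *Constr. Approx.* 6 (1990), 1–20.

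[16] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709.

[17] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28 (2018), 2008–2027.

[18] E. Kosov, A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.

[19] V. Laparra, S. Jiménez, D. Tuia, G. Camps-Valls, J. Malo. Principal polynomial analysis. arXiv:1602.00221.

[20] H. Luschgy, G. Pagès. Functional quantization of Gaussian processes. *J. Funct. Anal.* 196 (2002), 486–531.

[21] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973), 211–227.

[22] I. Nourdin, D. Nualart, G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.* 18(22) (2013), 1–19.
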